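# Boundary element algorithm for the whole loading path of 3D coercive contact problems of linear elastostatics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study frictionless contact under proportional loading for a clamped cube and for a plane crack in an unbounded body. Both are discretized by Galerkin boundary elements on uniform meshes with $O(n)$ unknowns. We prove that, after a nearly linear set-up, the linear problem can be updated at polylogarithmic cost whenever a node opens or closes. If no two nodes switch almost simultaneously, this yields the whole loading path, to any precision, at a cost proportional to $n+\Lambda$ up to logarithmic factors. Here $\Lambda$ is the total variation of the nodal gaps and forces on a logarithmic scale. For the closure of a crack of arbitrary aperture, a randomized version computes the entire history to precision $\varepsilon$ in $n\,\mathrm{polylog}(n/\varepsilon)$ operations with high probability. For the cube with initially open, Gaussian gaps, the expected cost is larger at most by the ratio of the load to the roughness. Operations are counted in exact real arithmetic.

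**Keywords** Boundary elements, contact problems, parametric complementarity, active set, scalability.

**AMS Subject Classifications:** 65N38, 65K15, 74M15, 68W40

## 1 Introduction

A contact computation is often expected to deliver a history: when each part of the surface touches or leaves the obstacle, and how the forces develop in between. A surface with $n$ nodes may pass through $n$ or more contact sets, and each of them defines a different mixed boundary value problem. Solving these problems one after another takes at least order $n^2$ operations, even with an optimal solver. Interpolating between uniform load steps instead gives a cost that grows like a power of the precision, because the path has a kink at every change of the contact set.

For a single load, the theory is well developed; see Schöberl [18] and the monograph [9]. Bouchala, Dostál, and Sadowská [3] proved scalability of the Total BETI method for 3D elasticity when the ratio $H/h$ of the decomposition and discretization parameters is bounded. They stressed that scalability amounts to locating the contact set at no extra cost. Chen, Peng, and Wang [4] solve one obstacle problem for a graph Laplacian in nearly linear time. Our aim is to locate *all* the contact sets of a loading process at about the cost of one.

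The classical tool for this task is parametric pivoting, see Cottle [5] and Klarbring and Björkman [12]. For dense matrices it needs $O(n^2)$ operations per change of the contact set, and $O(n^3)$ in total in the monotone case [15]. In practice one uses load steps with warm starts [1], and the iteration counts of active set methods may grow under mesh refinement [16]. In network optimization, Gallo, Grigoriadis, and Tarjan [10] solved a monotone family of maximum flow problems at the cost of one. We know of no such result for elastic contact, nor of any subquadratic bound for its loading path with polylogarithmic dependence on the precision.

We prove four results for two model problems. The first problem is the cube of [3], with the same symmetric Galerkin discretization but without decomposition, so that $n=h^{-2}$. The second is a plane crack. Factors polylogarithmic in $n$ and the precision are omitted here.

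1. After $n$ operations of set-up, switching one node, or reading one value of the solution of the current linear problem, has unit cost. This holds for arbitrary contact sets (Theorem 5.2).
2. If no two nodes switch almost simultaneously, a deterministic algorithm computes the whole path in $n+\Lambda$ operations. The variation $\Lambda$ is bounded by the total number of monotone pieces of the nodal histories (Theorem 8.1).
3. For the crack, with any aperture and any closing load, the whole path is computed in $n$ operations with high probability (Theorem 8.2).
4. For either problem and any load $f$, if the initial gaps are open and carry independent Gaussian noise of deviation $\sigma$, the expected cost is $n(1+\|f\|_*/\sigma)$ outside an event of small probability (Theorem 8.3). Here $\|\cdot\|_*$ is the dual energy norm.

Our main tool is the observation that $K$ steps of a multilevel iteration move information by only $O(K)$ cells on each level. If the entire iteration is viewed as one triangular linear system, the Schur complements of its fine levels are therefore *exactly* banded, and they can be updated locally. Minden, Damle, Ho, and Ying [13] update hierarchical factorizations in a similar pattern, but their polylogarithmic bound rests on assumptions about the ranks of compressed blocks. We need no such assumption.

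The other ingredients are adapted from earlier work. The preconditioner is of the Haar type studied by Oswald [14]. Detecting large changes by comparisons over dyadic windows comes from the interior point methods of [7, 8], which rely on small graph separators and random sketches. The analysis of random gaps is in the spirit of smoothed analysis [6, 19].

The paper is organized as follows. Sections 2 and 3 introduce the problems and their dual form. Section 4 gives the bounds on the spectrum, and Section 5 the updating procedure. The algorithm is described in Section 6, the variation is estimated in Section 7, and the main theorems are proved in Section 8.

## 2 Model Contact Problems

Let $h:=2^{-L}$ with $L\ge1$, and let $n:=h^{-2}$. The material is homogeneous and isotropic, with Young's modulus $E>0$ and Poisson's ratio $\nu\in(0,1/2)$. Positive constants $c,C$ depend only on $E$ and $\nu$. We write $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$, where $\Gamma:=\partial(0,1)^3$. Boundary element functions are identified with their coefficient vectors.

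Each face of $\Gamma$ is divided into squares of side $h$, which are cut into triangles by parallel diagonals.

**Problem I (cube).** The body $(0,1)^3$ is clamped on the face $x_2=0$ and may touch a rigid obstacle along the face $x_3=0$. Displacements $u$ are continuous, piecewise linear, and zero on the clamped face. Tractions $w$ are piecewise constant. Let $\mathsf V$, $\mathsf D$, and $\mathsf G$ be the Galerkin matrices of the single layer operator, the hypersingular operator, and one half of the identity plus the double layer operator. Put

$$
\mathsf M:=\begin{pmatrix}\mathsf D&\mathsf G^\top\\-\mathsf G&\mathsf V\end{pmatrix},\qquad \mathsf S:=\mathsf D+\mathsf G^\top\mathsf V^{-1}\mathsf G .
$$

Thus $\mathsf S$ is the discrete Steklov–Poincaré operator of [3], and $\mathsf S^{-1}$ is the displacement block of $\mathsf M^{-1}$. For $z=(u,w)$ let $\|z\|^2:=\|u\|_{1/2}^2+\|w\|_{-1/2}^2$. The boundedness and ellipticity of the boundary integral operators [20] give

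$$
z^\top\mathsf Mz\ge c\|z\|^2,\qquad |z'^\top\mathsf Mz|\le C\|z\|\,\|z'\|,\qquad c\|u\|_{1/2}^2\le u^\top\mathsf Su\le C\|u\|_{1/2}^2. \tag{2.1}
$$

**Problem II (crack).** The body is the half-space $x_3>0$. Its surface is free of shear, and its normal displacement $u$ vanishes outside a rhombus $\omega$ with unit sides and angle $\pi/3$. By reflection, this describes a symmetric crack $\omega$ in an unbounded body. The energy is given by the classical form

$$
a(u,v):=\frac{E}{8\pi^2(1-\nu^2)}\int_{\mathbb R^2}|\zeta|\,\hat u\,\overline{\hat v}\,d\zeta
=c\iint\frac{(u(x)-u(x'))(v(x)-v(x'))}{|x-x'|^3}\,dx\,dx'. \tag{2.2}
$$

We divide $\omega$ into equilateral triangles of side $h$. Let $\mathsf M=\mathsf S$ be the Galerkin matrix of $a$ for the hat functions of the interior nodes. An affine map identifies $\omega$ and its mesh with the bottom face of $\Gamma$. After extension by zero, (2.1) holds with $z=u$.

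In both problems, the inverse inequality gives

$$
ch^2|u|^2\le u^\top\mathsf Su\le Ch|u|^2. \tag{2.3}
$$

Let $\mathcal I$ be any set of unclamped nodes of the bottom face, so that $\#\mathcal I\le2n$. Let $\mathsf B$ select the vertical displacements at these nodes. Given initial gaps $g\ge0$ and a load vector $f$, we consider the family of problems

$$
\text{minimize}\quad\tfrac12u^\top\mathsf Su-t\,f^\top u\quad\text{subject to}\quad g+\mathsf Bu\ge0,\qquad t\in[0,1]. \tag{2.4}
$$

No smoothness of $g$ or $f$ is assumed. Arithmetic operations, elementary functions, comparisons, memory accesses, and Gaussian samples have unit cost.

## 3 Dual Formulation and Loading Path

Let $y:=g+\mathsf Bu$ be the gaps and $h\lambda$ the nodal contact forces. With

$$
\mathsf F:=h\,\mathsf B\mathsf S^{-1}\mathsf B^\top,\qquad b:=\mathsf B\mathsf S^{-1}f,\qquad q(t):=g+tb,
$$

the optimality conditions of (2.4) read $y=q(t)+\mathsf F\lambda$, $y\ge0$, $\lambda\ge0$, $y^\top\lambda=0$. We combine the unknowns into the *state* $s:=y-\lambda$, so that $y=s^+$ and $\lambda=s^-$. The conditions become

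$$
\mathcal H(s(t))=q(t),\qquad\text{where }\ \mathcal H(s):=s^+-\mathsf Fs^-. \tag{3.1}
$$

By (2.3), the spectrum of $\mathsf F$ lies in $[c,C/h]$. In particular, $\mathcal H$ is a bijection.

For a *working set* $\mathcal A\subset\mathcal I$, put $\chi_i:=-1$ on $\mathcal A$ and $\chi_i:=1$ elsewhere. Let $\mathsf R_{\mathcal A}$ have the $i$th column of $\mathsf F$ for $i\in\mathcal A$, and that of the identity otherwise. Then $\mathcal H=\mathsf R_{\mathcal A}$ on the orthant $\{\chi_is_i\ge0\text{ for all }i\}$. The vector

$$
s^{\mathcal A}(t):=\mathsf R_{\mathcal A}^{-1}q(t)
$$

solves the linear problem with zero gaps on $\mathcal A$ and zero contact forces off $\mathcal A$. Its forces are $\lambda_{\mathcal A}=-\mathsf F_{\mathcal{AA}}^{-1}q_{\mathcal A}$. Hence there is $\mu=C_0/h$, with a constant $C_0\ge100$, such that

$$
|\mathsf F|,\ |\mathsf R_{\mathcal A}|,\ |\mathsf R_{\mathcal A}^{-1}|\le\mu,\qquad|\mathsf S^{-1}|\le\mu^2,\qquad\#\mathcal I\le\mu^2 \tag{3.2}
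$$

for all choices of $\mathcal I$ and $\mathcal A$. It follows that $\mathcal H^{-1}$ is $\mu$-Lipschitz and that the *loading path* $s(t)$ is continuous and piecewise affine.

We fix a working precision $\delta$ with

$$
0<\delta\le1/\mu,\qquad|g|+|f|\le1/\delta. \tag{3.3}
$$

The symbol $\widetilde O(X)$ stands for $O(X\log^c(1/\delta))$. Note that $L=\widetilde O(1)$.

We call the path *$\delta$-simple* if, for each $t\in[0,1]$, at most one node satisfies $|s_i(t)|\le\delta$. Its *variation* is

$$
\Lambda:=\sum_{i\in\mathcal I}\int_0^1\frac{|\dot s_i(t)|}{\delta^9+|s_i(t)|}\,dt. \tag{3.4}
$$

Since $|s(t)|$ is bounded by a power of $1/\delta$, an interval on which $s_i$ is monotone contributes $O(\log(1/\delta))$ to the $i$th integral.

The output of our algorithm is an *$\varepsilon$-record* of the path. It consists of two items.

- A list of switching times and nodes. It defines sets $\mathcal A(t)$, $t\in[0,1]$, which contain every node with $s_i(t)<-\varepsilon$ and no node with $s_i(t)>\varepsilon$.
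- A data structure which, for any $t\in[0,1]$ and $i\in\mathcal I$, returns $s_i(t)$ and the total contact force $h\sum_k\lambda_k(t)$ with error at most $\varepsilon$, in $\mathrm{polylog}(n/\varepsilon)$ operations.

## 4 Hierarchy of Coarse Grids and Bounds on Spectrum

For $j=0,\dots,L$, partition $[0,1]^3$ into dyadic cubes of side $2^{-j}$. We use half-open intervals, with the last interval closed. The cubes that meet $\Gamma$ are the *cells* of level $j$. They form a tree with $O(n)$ vertices. The *distance* of two cells of one level is the maximum norm of the difference of their integer coordinates.

A triangle belongs to the cell containing its centroid. The numbers of nodes and of triangles in a cell of level $j$ are both comparable to $4^{L-j}$.

For scalar vectors indexed by all nodes, or by all triangles, let $\mathsf P_j$ be the orthogonal projector that averages over the cells of level $j$. Put $\mathsf P_{-1}:=0$ and $\mathsf P_{L+1}:=\mathsf I$, and define

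$$
\mathsf T_\pm:=h^2\sum_{j=0}^{L+1}2^{\pm j}(\mathsf P_j-\mathsf P_{j-1}),
$$

with the sign $+$ for nodes and $-$ for triangles. Let $\mathsf T$ be block diagonal, with one block $\mathsf T_+$ for each displacement component, restricted to the unclamped nodes, and one block $\mathsf T_-$ for each traction component. We write $|z|_{\mathsf T}^2:=z^\top\mathsf Tz$. The next lemma is a crude form of the estimates in [14].

**Lemma 4.1** *There is $\kappa\le CL^3$ such that*

$$
z^\top\mathsf Mz\ge\kappa^{-1}|z|_{\mathsf T}^2,\qquad|z'^\top\mathsf Mz|\le\kappa|z|_{\mathsf T}|z'|_{\mathsf T}.
$$

*Moreover, $\operatorname{tr}\mathsf F^2\le CL^3n$.*

Proof: We show that nodal vectors $v$ and triangle vectors $w$ satisfy

$$
cL^{-1}|v|_{\mathsf T_+}^2\le\|v\|_{1/2}^2\le CL^3|v|_{\mathsf T_+}^2,\qquad
cL^{-3}|w|_{\mathsf T_-}^2\le\|w\|_{-1/2}^2\le CL|w|_{\mathsf T_-}^2. \tag{4.1}
$$

For $v\in H^{1/2}(\Gamma)$, let $v_Q$ be its mean over $\Gamma\cap\overline Q$. The definition of the Slobodeckij norm gives

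$$
\sum_{Q\text{ of level }j}\|v-v_Q\|^2_{L^2(\Gamma\cap\overline Q)}\le C2^{-j}\|v\|_{1/2}^2. \tag{4.2}
$$

For a nodal vector this implies $h^22^j|v-\mathsf P_{j-1}v|^2\le C\|v\|_{1/2}^2$ for every $j$, which proves the first inequality of (4.1). For $j\ge1$, the function $p_j:=(\mathsf P_j-\mathsf P_{j-1})w$ has zero mean on the cells of level $j-1$. So (4.2) gives $\|p_j\|_{-1/2}\le C2^{-j/2}\|p_j\|_0$, which is also true for $j=0$. Summation proves the last inequality.

Now let $p$ be a nodal vector that is constant on the cells of level $j\le L$. Let $I_kp$ be its piecewise linear interpolant on the mesh of size $2^{-k}$. Then $\|I_jp\|_0\le Ch|p|$. For $j<k\le L$, the difference $I_kp-I_{k-1}p$ is supported in strips of width $C2^{-k}$ along the edges of the squares of level $j$. There it is bounded by twice the largest value of $|p_i|$ in the adjacent cells. Hence

$$
\|I_kp-I_{k-1}p\|_0^2\le C2^{j-k}h^2|p|^2.
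$$

The inverse inequality on each mesh yields

$$
\|p\|_{1/2}\le CL2^{j/2}h|p|. \tag{4.3}
$$

For $j=L+1$ and arbitrary $p$, (4.3) follows from the inverse inequality directly. Applying it to the vectors $(\mathsf P_j-\mathsf P_{j-1})v$ proves the second inequality of (4.1).

For the third, let $p$ be the nodal vector with the same cell values as $p_j$, or $p:=0$ if $j=L+1$. Then $\|p_j-p\|_0^2\le C2^jh\|p_j\|_0^2$. Add to $p$ a multiple of the cubic bubble on each triangle, so that the sum $v$ has the same triangle means as $p_j$. By (4.3) and the inverse inequality, $\|v\|_{1/2}\le CL2^{j/2}\|p_j\|_0$. Since $\|p_j\|_0^2=\int_\Gamma wv$, we obtain $2^{-j/2}\|p_j\|_0\le CL\|w\|_{-1/2}$, and we sum the squares over $j$.

The bounds for $\mathsf M$ follow from (2.1) and (4.1). Finally, $h\mathsf T_+^{-1}$ has the eigenvalues $2^{L-j}$ with multiplicities at most $C4^j$. The first inequality of (4.1) and the min–max principle give

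$$
\operatorname{tr}\mathsf F^2\le CL^2\sum_{j=0}^{L+1}4^j4^{L-j}\le CL^3n.\qquad\square
$$

We identify $\mathcal A$ with the corresponding set of vertical displacement unknowns. Let $\mathsf T_{\mathcal A}^{-1}$ denote the inverse of the principal submatrix of $\mathsf T$ on all the other unknowns, padded with zeros.

**Lemma 4.2** *The product $x=\mathsf T_{\mathcal A}^{-1}r$ can be evaluated by one upward and one downward sweep through the tree, with $O(1)$ linear operations per cell. If one node enters or leaves $\mathcal A$, the coefficients change only in the cells containing it, and they are recomputed in $O(L)$ operations.*

Proof: Summation by parts writes each block as $d\,\mathsf I+\sum_Qc_Q\mathbf 1_Q\mathbf 1_Q^\top$, where $d>0$ and all $c_Q$ have the same sign. Regard the unknowns as children of the cells of level $L$. Put $\beta_i:=1/d$ for a free unknown, $\beta_i:=0$ for a fixed one, and $a_i:=\beta_ir_i$. With sums over the children $Q'$ of $Q$, compute

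$$
\beta_Q:=\frac{\sum\beta_{Q'}}{1+c_Q\sum\beta_{Q'}},\qquad a_Q:=\frac{\sum a_{Q'}}{1+c_Q\sum\beta_{Q'}}.
$$

Let $\mathsf T_Q$ be the matrix $d\,\mathsf I+\sum_{R\subset Q}c_R\mathbf 1_R\mathbf 1_R^\top$ on the free unknowns of $Q$. It is positive definite, because it dominates either $d\,\mathsf I$ or a principal submatrix of $\mathsf T$. So the denominators are positive, and the Sherman–Morrison formula gives $\beta_Q=\mathbf 1^\top\mathsf T_Q^{-1}\mathbf 1$ and $a_Q=\mathbf 1^\top\mathsf T_Q^{-1}r$.

Put $\pi_Q:=\sum_{R\supsetneq Q}c_R\mathbf 1_R^\top x$. On the free unknowns of $Q$ we have $\mathsf T_Qx=r-\pi_Q\mathbf 1$. Therefore

$$
\pi_{\rm root}=0,\qquad\pi_{Q'}=\pi_Q+c_Q(a_Q-\beta_Q\pi_Q),\qquad x_i=\beta_i(r_i-\pi_i).
$$

The number $\beta_Q$ depends only on $\mathcal A\cap Q$, which proves the last assertion. $\square$

We also need the standard fast multipole, or $\mathcal H^2$-matrix, approximation.

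**Lemma 4.3** [2, 11, 17] *For $0<\eta\le h$, a matrix $\widetilde{\mathsf M}$ with $|\mathsf M-\widetilde{\mathsf M}|\le\eta$ can be constructed in $n\,\mathrm{polylog}(1/\eta)$ operations. Its product with a vector consists of an upward sweep, one exchange on each level between cells of distance at most $7$, and a downward sweep, with $\mathrm{polylog}(1/\eta)$ numbers per cell.*

To see that the construction applies, note that the basis functions of a cell are supported in the concentric cube of triple size. Such cubes are separated when the cells have distance at least $4$. On separated cubes the kernels are analytic and homogeneous, up to factors that are components of the normals. Tensor Chebyshev interpolation of degree $O(\log(1/\eta))$ therefore suffices [2, Chapter 4]. It is used for those pairs of separated cells whose parents have distance at most $3$. The remaining $O(n)$ entries are computed by exponentially convergent quadrature [17, Chapter 5].

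## 5 Updating the Linear Problem

A *circuit* is an ordered list of variables, called *gates*. Each gate $v$ has an equation

$$
v=c_v+\sum_uc_{vu}u,
$$

where $u$ runs through a fixed set of earlier gates. The pairs $u\to v$ are the *edges*.

Every gate is assigned to a cell. An edge must stay in one cell, join a cell with its parent in either direction, or join two different cells of one level with distance at most $7$. Edges of the last kind are *horizontal*. The circuit has *width* $W$ if every cell has at most $W$ gates. It has *reach* $K$ if every directed path contains at most $K$ horizontal edges. Some gates of level $L$ are designated as *outputs*.

**Lemma 5.1** *Consider a circuit of width and reach $\widetilde O(1)$. After $\widetilde O(n)$ operations of set-up, each of the following can be done exactly in $\widetilde O(1)$ operations:*

*(i) changing the coefficients of one equation;*

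*(ii) evaluating one gate;*

*(iii) evaluating the sum of the squares of the outputs located in a given cell of any level.*

Proof: Suppose that a directed path stays in levels $\ge j$, and follow the ancestor of level $j$ of its current cell. A horizontal edge moves this ancestor by a distance of at most $7$, and the other edges do not move it. Consequently:

$(*)$ the ancestors of level $j$ of the two ends of such a path have distance at most $7K$.

Put $Z:=W(14K+1)^3=\widetilde O(1)$.

Fix $j$ and regard the gates of level $j-1$ as independent variables; for $j=0$ there are none. Since the circuit is acyclic, the equations of levels $\ge j$ express all gates of these levels as affine functions of the variables. For each gate $v$ of level $j$ we store this function, denoted by $\Phi_v$. For each cell $Q$ of level $j$ we store the sum of the squared outputs in $Q$, as a quadratic polynomial $\Psi_Q$ in the same variables. By $(*)$ for level $j-1$, each $\Phi_v$ and each $\Psi_Q$ involves at most $Z$ variables.

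These polynomials are computed for $j=L,\dots,0$, and within a level in the order of the circuit. To obtain $\Phi_v$, take the equation of $v$ and replace each gate $u$ of level $j+1$ by $\Phi_u$. All gates of level $j$ in the resulting expression precede $v$, so they can be replaced by their functions $\Phi$, which are already known. To obtain $\Psi_Q$, add the polynomials $\Psi$ of the children, or the squared outputs if $j=L$, and substitute the functions $\Phi$ of level $j$. Each polynomial costs a fixed power of $Z$. This gives the set-up cost.

Suppose that the equation of a gate $v_0$ of level $j_0$ changes. A stored polynomial of level $j$ can change only if $j\le j_0$ and a path within levels $\ge j$ leads from $v_0$ to the gate concerned, or to an output in the cell concerned. By $(*)$, this affects only cells within distance $7K$ of the ancestor of the cell of $v_0$. We recompute their polynomials in the order above. There are at most $2Z$ of them on each level, which proves (i).

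For (ii) and (iii), start with $\Phi_v$ or $\Psi_Q$ and substitute the functions $\Phi$ of successively coarser levels until a constant remains. By $(*)$, every intermediate polynomial has at most $Z$ variables. $\square$

**Theorem 5.2** *Assume (3.3). For either model problem there are vectors $\tilde s^{\mathcal A}(t)$, affine in $t$, such that*

$$
|\tilde s^{\mathcal A}(t)-s^{\mathcal A}(t)|\le\delta^7\quad\text{for all }\mathcal A\subset\mathcal I,\ t\in[0,1]. \tag{5.1}
$$

*They are the outputs of a circuit of width and reach $\widetilde O(1)$, which can be set up in $\widetilde O(n)$ operations. Afterwards, changing $t$, moving one node into or out of $\mathcal A$, and evaluating $\tilde s_i^{\mathcal A}(t)$ or $\sum_{i\in\mathcal A}\tilde s_i^{\mathcal A}(t)$ cost $\widetilde O(1)$ operations each.*

Proof: Extend $\mathsf B$ by zeros to the traction unknowns, and put $e:=\mathsf B^\top q(t)$. Let $x$ vanish on $\mathcal A$ and satisfy $\mathsf M(x-e)=0$ off $\mathcal A$. Then $\mathsf M(x-e)=h\mathsf B^\top\lambda$ with $\lambda$ supported in $\mathcal A$, and $\mathsf Bx=q(t)+\mathsf F\lambda$. Hence $s_i^{\mathcal A}$ equals $x_i$ off $\mathcal A$, and $-h^{-1}(\mathsf M(x-e))_i$ on $\mathcal A$.

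Take $\widetilde{\mathsf M}$ from Lemma 4.3 with $\eta$ a sufficiently high fixed power of $\delta$. It satisfies the inequalities of Lemma 4.1 with $2\kappa$ in place of $\kappa$. Consider the iteration

$$
x^0:=0,\qquad x^{k+1}:=x^k-(2\kappa)^{-3}\,\mathsf T_{\mathcal A}^{-1}\widetilde{\mathsf M}(x^k-e). \tag{5.2}
$$

On the vectors vanishing on $\mathcal A$, each step multiplies the squared $\mathsf T$-norm of the error by at most

$$
1-2(2\kappa)^{-4}+(2\kappa)^{-4}=1-(2\kappa)^{-4},
$$

whatever the set $\mathcal A$. The same iteration with $\mathcal A=\emptyset$ and right-hand side $f$ computes $b$ in advance, with error at most $\eta$, in $\widetilde O(n)$ operations.

The norms of the data, of $\mathsf M$ and $\mathsf T$, and of the inverses of their principal submatrices are bounded by fixed powers of $1/\delta$. Therefore $O(\kappa^4\log(1/\delta))$ steps of (5.2), followed by one more product with $\widetilde{\mathsf M}$, give (5.1).

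We write this fixed number of steps as a circuit. The number $t$ is the constant term of a gate at the root and is copied down the tree, so that $e$ is formed on level $L$. By Lemmas 4.2 and 4.3, each step adds $\widetilde O(1)$ gates per cell and at most one horizontal edge to any path. A final upward sweep forms the sum over $\mathcal A$. A change of $t$ alters one equation, and a switch of one node alters $\widetilde O(1)$ equations. It remains to apply Lemma 5.1. $\square$

## 6 Path Following Algorithm

A switch changes the rates of all gaps and forces, so we must find the next switching node without inspecting them all. For this purpose we keep a reference value $r_i$ of each state and a scale

$$
d_i:=\max\{|r_i|,\delta/2\}.
$$

To *refresh* a node means to set $r_i$ to its current computed state and to update $d_i$. A node is *critical* if $|r_i|<\delta/2$. Division by $d$ is meant componentwise. Put

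$$
\theta:=\delta^6,\qquad\gamma:=\frac1{16(L+1)}.
$$

By (3.3) we have $20\delta^2\le\gamma/2$.

**Algorithm 6.1. Path following with dyadic inspection.**

*Step 0: {Initialization.}* Set $k:=0$, $t_0:=0$, $\mathcal A:=\emptyset$, and refresh all nodes. Write $v^0:=\tilde s^{\emptyset}(0)$.

*Step 1: {Load increment.}* Let $t_{k+1}$ be the largest $t\in[t_k,1]$ such that

$$
\big|(\tilde s^{\mathcal A}(t)-v^k)/d\big|\le\gamma\qquad\text{and}\qquad\chi_i\tilde s_i^{\mathcal A}(t)\ge-\theta\ \text{ for every critical }i.
$$

*Step 2: {Switch.}* If $\chi_i\tilde s_i^{\mathcal A}(t_{k+1})=-\theta$ for a critical node $i$, move $i$ into or out of $\mathcal A$. In either case set $k:=k+1$ and write $v^k:=\tilde s^{\mathcal A}(t_k)$.

*Step 3: {Inspection.}* For each $l\in\{0,\dots,2L-1\}$ such that $2^l$ divides $k$, find all nodes with

$$
|v_i^k-v_i^{k-2^l}|\ge\gamma d_i .
$$

Then refresh the nodes found. If $n$ divides $k$, refresh all nodes.

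*Step 4:* Stop if $t_k=1$, otherwise return to *Step 1*.

The vectors $v^k$ are represented by circuits and are not written out in each pass. We call $\mathcal A$ *admissible* at $t$ if $\chi_i\tilde s_i^{\mathcal A}(t)\ge-\theta$ for all $i$. For the rest of this section we assume (3.3) and that the path is $\delta$-simple.

**Lemma 6.2** *Let $\mathcal A$ be admissible at $t$.*

*(i) We have $|\tilde s^{\mathcal A}(t)-s(t)|\le5\delta^3$.*

*(ii) If $\chi_i\tilde s_i^{\mathcal A}(t)=-\theta$, then $\chi_is_i(t)\le-\delta^9$, and the set $\mathcal A'$ obtained by switching $i$ is admissible at $t$.*

Proof: We omit the argument $t$. By (5.1), the entries of $s^{\mathcal A}$ with the wrong sign have modulus at most $2\theta$. Only they contribute to $\mathcal H(s^{\mathcal A})-\mathsf R_{\mathcal A}s^{\mathcal A}$, so (3.2) gives $|\mathcal H(s^{\mathcal A})-q|\le4\mu^2\theta$. Hence $|s^{\mathcal A}-s|\le4\mu^3\theta\le4\delta^3$, and (i) follows.

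In case (ii), part (i) gives $|s_i|\le\delta$. By simplicity, all other nodes satisfy $|s_m|>\delta$, and admissibility with (i) then forces $\chi_ms_m>0$. If $\chi_is_i\ge0$ held too, we would have $s=s^{\mathcal A}$, contrary to $\chi_is_i^{\mathcal A}\le-\theta/2$. So $\chi_is_i<0$ and $s=s^{\mathcal A'}$. By (5.1), $\mathcal A'$ is admissible.

The matrices $\mathsf R_{\mathcal A}$ and $\mathsf R_{\mathcal A'}$ differ only in column $i$, and $\mathsf R_{\mathcal A}(s-s^{\mathcal A})=(\mathsf R_{\mathcal A}-\mathsf R_{\mathcal A'})s$. Thus

$$
\theta/2\le|s_i^{\mathcal A}|\le(1+2\mu^2)|s_i|,
$$

which gives $|s_i|\ge\delta^9$. $\square$

**Lemma 6.3** *Throughout the algorithm, including all intermediate loads of Step 1, the working set is admissible, at most one node is critical, and*

$$
|\tilde s_i^{\mathcal A}(t)-r_i|\le d_i/4,\qquad\delta+|s_i(t)|\le4d_i\qquad\text{for all }i. \tag{6.1}
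$$

Proof: The second inequality follows from the first and Lemma 6.2(i). The same two facts give $|s_i(t)|\le\delta$ for a critical node, so there is at most one such node. We prove admissibility and the first inequality by induction over the passes. They hold at the start, since $g\ge0$.

Consider the beginning of Step 1, and let node $i$ have been last refreshed at index $k'\le k$. Then $k-k'<n=2^{2L}$. So $[k',k]$ is a union of at most $4L$ consecutive intervals of the form $[(m-1)2^l,m2^l]$ with $l<2L$. Each of them was inspected with the present $d_i$, and node $i$ was not found. Therefore

$$
|v_i^k-r_i|\le4L\gamma d_i.
$$

Step 1 adds at most $\gamma d_i$ to this bound. During that step, a noncritical node satisfies $|\tilde s_i^{\mathcal A}|\ge3\delta/8>\theta$, so it has the correct sign at the beginning and keeps it. The critical node is controlled explicitly. Hence $\mathcal A$ remains admissible.

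By Lemma 6.2, a switch preserves admissibility and changes each computed state by at most $10\delta^3\le\gamma d_i$. Since $(4L+2)\gamma\le1/4$, the first inequality of (6.1) is preserved. Refreshing preserves it as well. $\square$

**Lemma 6.4** *Algorithm 6.1 terminates and can be carried out in $\widetilde O(n+\Lambda)$ operations.*

Proof: For an interval $J\subset[0,1]$ put

$$
V_i(J):=\int_J\frac{|\dot s_i|}{\delta+|s_i|}\,dt,\qquad V(J):=\sum_iV_i(J).
$$

Then $V([0,1])\le\Lambda$.

*Number of passes.* By Lemma 6.2(ii), the exact state of a node crosses $[-\delta^9,\delta^9]$ between two consecutive switches of that node. This contributes at least $2\log2>1$ to $\Lambda$. So there are at most $2n+\Lambda$ switches.

Any other pass, except possibly the last, ends with equality in the first condition of Step 1. Lemma 6.2(i) and (6.1) then give

$$
\gamma-20\delta^2\le\big|(s(t_{k+1})-s(t_k))/d\big|\le4V([t_k,t_{k+1}]).
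$$

There are thus at most $8\Lambda/\gamma$ such passes, and $\widetilde O(n+\Lambda)$ passes in all.

*Data structures.* For each $l<2L$ we keep a circuit consisting of two copies of the circuit of Theorem 5.2. The first copy holds the current $\mathcal A$ and $t$. The second holds their values at the beginning of the current window of $2^l$ passes. The outputs are the differences of the two states divided by $d_i$.

A switch is applied to the first copy at once, and to the second after the inspection that ends the window. A refresh changes one equation in each circuit. By Lemma 5.1, each switch and each refresh costs $\widetilde O(1)$. The refreshes of all nodes cost $\widetilde O(1)$ per pass on average.

In Step 1, the state is affine in $t$. The first condition is therefore determined by one sum of squares in the circuit $l=0$, evaluated at $t=1$. The second is determined by two values at the critical node. So Steps 1 and 2 cost $\widetilde O(1)$.

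*Inspection.* Let $o_i:=(v_i^k-v_i^{k-2^l})/d_i$ and $J:=[t_{k-2^l},t_k]$. Starting from the root, we examine the children of every cell in which $\sum o_i^2\ge\gamma^2$. This finds all the required nodes. Every such cell also satisfies $\sum\min\{o_i^2,\gamma^2\}\ge\gamma^2$. Hence the number of these cells on one level is at most

$$
\sum_i\min\{o_i^2/\gamma^2,1\}\le\gamma^{-1}\sum_i\min\{|o_i|,1\}. \tag{6.2}
$$

If $V_i(J)<1$, then $\delta+|s_i|$ varies on $J$ by a factor of at most $\exp(1)$. So (6.1) gives

$$
|s_i(t_k)-s_i(t_{k-2^l})|\le11\,d_iV_i(J).
$$

If $V_i(J)\ge1$, the $i$th minimum on the right of (6.2) is trivially at most $V_i(J)$. Replacing the exact states by the computed ones changes the sum by at most $20\mu\delta^2\le1$. So (6.2) is at most $\gamma^{-1}(1+11V(J))$.

The inspection and the resulting refreshes thus cost $\widetilde O(1+V(J))$. For fixed $l$ the intervals $J$ do not overlap, and summation over $k$ and $l$ completes the proof. $\square$

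## 7 Bounds on Variation

Monotonicity of parametric complementarity problems with Stieltjes matrices is classical [5]. For Problem II, the point is to establish the required signs for the Galerkin matrix.

**Lemma 7.1** *In Problem II, the matrix $\mathsf S$ has nonpositive off-diagonal entries and $\mathsf S\mathbf 1\ge0$. If $f\le0$, then every $s_i$ is nonincreasing, whatever the gaps $g$.*

Proof: If the supports of two hat functions do not overlap, the double integral in (2.2) shows that the corresponding entry is negative. By symmetry, all entries for adjacent nodes have a common value $a_1$.

Let $\varphi$ be the hat function centred at the origin, and put $\psi(x):=\varphi(x/2)$. Then $\psi$ is the sum of $\varphi$ and one half of its six neighbours. Hence

$$
3a_1=a(\varphi,\psi)-a(\varphi,\varphi).
$$

For a unit vector $\vartheta$, let $p(r)$ be the integral of $\varphi$ over the line $x\cdot\vartheta=r$. The corresponding function for $\psi$ is $2p(r/2)$. Polar coordinates in (2.2) and the one-dimensional Plancherel identity give

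$$
3a_1=c\int_{|\vartheta|=1}\int_{\mathbb R}p'(r)\big(p'(r/2)-p'(r)\big)\,dr\,d\vartheta. \tag{7.1}
$$

The function $\varphi$ is the box spline of the three edge vectors of the mesh, whose sum is zero. So, for almost every $\vartheta$, the function $p$ is a multiple of the convolution of the indicators of three centred intervals, one of which is as long as the other two together. Rescale these lengths to $\alpha$, $1-\alpha$, and $1$, with $0<\alpha\le1/2$. Then $p'$ is odd, vanishes for $r>1$, and on $[0,1]$ is a multiple of

$$
\tau(r):=\min\{r/\alpha,\ 1,\ (1-r)/\alpha\}.
$$

Using $\tau(1-r)=\tau(r)$, the bound $\tau\le1$, and $\tau=1$ on $[\alpha,1/2]$, we get

$$
\begin{aligned}
\int_0^1\tau(r)\big(\tau(r/2)-\tau(r)\big)dr
&\le\int_0^{1/2}\tau(r)\big(\tau(r/2)+1-2\tau(r)\big)dr\\
&\le\int_0^\alpha\frac r\alpha\Big(1-\frac{3r}{2\alpha}\Big)dr=0.
\end{aligned}
$$

By (7.1), $a_1\le0$.

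Consequently a row sum can only decrease when more nodes of the lattice are included. Once all neighbours of the node are included, the sum of the hat functions equals its maximum $1$ on the support of $\varphi$. The integrand of the double integral in (2.2) is then nonnegative. This proves $\mathsf S\mathbf 1\ge0$.

On an affine piece of the path we have $s=s^{\mathcal A}$ for some $\mathcal A$. Let $\mathcal N$ be the set of all other interior nodes. A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Therefore

$$
\dot u_{\mathcal A}=0,\qquad\dot u_{\mathcal N}=\mathsf S_{\mathcal{NN}}^{-1}f_{\mathcal N}\le0,\qquad h\dot\lambda_{\mathcal A}=\mathsf S_{\mathcal{AN}}\dot u_{\mathcal N}-f_{\mathcal A}\ge0.
$$

Thus $\dot s\le0$. $\square$

For the cube we have no such comparison principle, and nodes may open as well as close. Random gaps give a substitute. Put $\|f\|_*:=(f^\top\mathsf S^{-1}f)^{1/2}$, the energy norm of the displacement in the absence of the obstacle.

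**Lemma 7.2** *In either problem, let $g=\bar g+\xi$, where the $\xi_i$ are independent centred Gaussian variables of deviation $\sigma>0$. For $0<\delta\le1/\mu$, the path defined by (3.1) satisfies*

$$
\mathbb P(\text{the path is not }\delta\text{-simple})\le18\,\mu^{11}(1+|b|)\,\delta/\sigma^2, \tag{7.2}
$$

$$
\mathbb E\Lambda\le CL^{3/2}\,n\,\frac{\|f\|_*}{\sigma}\,\log(2+\sigma/\delta^9). \tag{7.3}
$$

Proof: Fix $t$ and two nodes $i\ne m$. Let $\lambda^\circ$ be the force vector of the problem with these two constraints removed, extended by zeros. It does not depend on $\xi_i$ and $\xi_m$.

Suppose that $|s_i(t)|,|s_m(t)|\le2\delta$. The other entries of $\lambda$ solve the reduced problem with data perturbed by at most $2\sqrt2\,\mu\delta$. Hence $|\lambda-\lambda^\circ|\le4\mu^2\delta$, and so

$$
|q_i(t)+(\mathsf F\lambda^\circ)_i|\le6\mu^3\delta,
$$

and likewise for $m$. Conditionally on the other entries of $\xi$, these two inequalities have probability at most $(6\mu^3\delta/\sigma)^2$.

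The path is $\mu|b|$-Lipschitz. If it is not $\delta$-simple, the event just considered occurs for some pair at some point of a fixed grid of at most $\mu(1+|b|)/\delta$ times. There are at most $\mu^4/2$ pairs, and (7.2) follows.

To prove (7.3), we first bound the rates. For any $\mathcal A$, the rate $\dot u$ is the $\mathsf S$-orthogonal projection of $\mathsf S^{-1}f$ onto the vectors vanishing on $\mathcal A$, and $h\mathsf B^\top\dot\lambda=\mathsf S(\dot u-\mathsf S^{-1}f)$. By (2.3),

$$
|\dot s^{\mathcal A}|\le C\sqrt n\,\|f\|_*. \tag{7.4}
$$

Fix $t$. On the open orthant belonging to $\mathcal A$, the rate $\dot s=\mathsf R_{\mathcal A}^{-1}b$ is constant, and $\xi=\mathsf R_{\mathcal A}s-\bar g-tb$. The density $\rho$ of $s(t)$ is therefore Gaussian on this orthant, with

$$
\nabla\rho=-\sigma^{-2}\rho\,\mathsf R_{\mathcal A}^\top\xi.
$$

A smooth function $p\ge0$ on $[0,\infty)$ that tends to zero satisfies $\sup p\le\int|p'|$. Splitting the following integral at $x=\sigma$ gives

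$$
\int_0^\infty\frac{p(x)}{\delta^9+x}\,dx\le\frac1\sigma\int_0^\infty p+\log(1+\sigma/\delta^9)\int_0^\infty|p'|.
$$

Apply this to $\rho$ in the variable $|s_i|$, multiply by the constant $|\dot s_i|$, and integrate over the other variables. Summing over the orthants and the nodes, we obtain

$$
\mathbb E\sum_i\frac{|\dot s_i|}{\delta^9+|s_i|}\le\max_{\mathcal A}|\dot s^{\mathcal A}|\left(\frac{\sqrt{2n}}\sigma+\frac{\log(1+\sigma/\delta^9)}{\sigma^2}\,\mathbb E\max_{\mathcal A}|\mathsf R_{\mathcal A}^\top\xi|\right).
$$

For every $\mathcal A$ we have $|\mathsf R_{\mathcal A}^\top\xi|^2\le|\xi|^2+|\mathsf F\xi|^2$. By Lemma 4.1, the expectation of the right-hand side is at most $C\sigma^2L^3n$. Now use (7.4) and integrate over $t$. $\square$

## 8 Optimality

**Theorem 8.1** *Consider Problem I or II with $g\ge0$ and an arbitrary load. Assume (3.3) and that the loading path is $\delta$-simple. Then Algorithm 6.1 computes a $\delta$-record of the path, deterministically, in*

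$$
O\big((n+\Lambda)\log^c(1/\delta)\big)
$$

*operations. In particular, if the histories $s_i$ consist of $m$ monotone pieces altogether, the cost is $\widetilde O(n+m)$.*

Proof: The cost is given by Lemma 6.4 and the remark following (3.4). For $t\in[t_k,t_{k+1})$, let $\mathcal A(t)$ be the working set used in Step 1, and let $\mathcal A(1)$ be the final one. By Lemmas 6.2 and 6.3, the computed state has error at most $5\delta^3$. A node can thus be misclassified only if $|s_i(t)|\le6\delta^3$, which happens for at most one node at a time. It follows that $-h\sum_{i\in\mathcal A(t)}\tilde s_i^{\mathcal A(t)}(t)$ approximates the total force with error below $\delta$.

To answer queries after the run, we keep every value written to a memory location of the circuit of Theorem 5.2, together with the index of the pass. Given $t$, binary searches find the relevant pass and the contents of any location in that pass. We then set the load to $t$ in auxiliary memory and evaluate the required gate. By (3.2)–(3.4), the number of passes is at most a power of $1/\delta$, so a query costs $\widetilde O(1)$. $\square$

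For the crack, no assumption on the path is needed.

**Theorem 8.2** *Consider Problem II with arbitrary $g\ge0$ and $f\le0$. Let $0<\varepsilon<1$ and $|g|+|f|\le1/\varepsilon$. There is a randomized algorithm that uses*

$$
O\big(n\log^c(n/\varepsilon)\big)
$$

*operations and, with probability at least $1-1/n$, returns an $\varepsilon$-record of the whole loading path.*

Proof: Put $\sigma:=\varepsilon\mu^{-4}$ and $\delta:=(\varepsilon/\mu)^{30}$. Apply Algorithm 6.1 to the gaps $g':=g+\mu\sigma\mathbf 1+\xi$, with $\xi$ as in Lemma 7.2.

Except with probability at most $2\mu^2\exp(-\mu^2/2)\le1/(2n)$, all $|\xi_i|$ are at most $\mu\sigma$. In that case $g'\ge0$, (3.3) holds, and the two paths differ by at most $2\mu^3\sigma\le\varepsilon/100$.

Since $1+|b|\le2\mu^2/\varepsilon$, the probability in (7.2) is at most $36\mu^{21}\varepsilon^{-3}\delta\le1/(2n)$. By Lemma 7.1, the perturbed histories are monotone. So, outside the two exceptional events, Theorem 8.1 gives a $\delta$-record of the perturbed path in $\widetilde O(n)$ operations. This is an $\varepsilon$-record of the original path. The algorithm is stopped if it exceeds that number of operations. $\square$

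The bound is optimal up to the logarithmic factor, since every node may have its own closing time. The theorem also covers a rigid punch of arbitrary shape that advances by $t\ell$, $\ell\ge0$, into the half-space of Problem II. Indeed, the substitution $u=u'+t\ell\mathbf 1$ leads to (2.4) with $f=-\ell\,\mathsf S\mathbf 1$, which is nonpositive by Lemma 7.1.

**Theorem 8.3** *Consider Problem I or II with an arbitrary load and gaps $g=\bar g+\xi$, where the $\xi_i$ are independent centred Gaussian variables of deviation $\sigma$. Let $0<\varepsilon<1$ and assume*

$$
\bar g_i\ge4\sigma\sqrt{\log n},\qquad\varepsilon\le\sigma\le1/\varepsilon,\qquad|\bar g|+|f|\le1/\varepsilon.
$$

*Then there is an event $\mathcal E$ of probability at least $1-1/n$ on which Algorithm 6.1, with $\delta:=(\varepsilon/\mu)^{30}$, returns an $\varepsilon$-record of the loading path for the gaps $g$. Its cost satisfies*

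$$
\mathbb E[\mathbf 1_{\mathcal E}\cdot\mathrm{cost}]=O\Big(n\Big(1+\frac{\|f\|_*}\sigma\Big)\log^c(n/\varepsilon)\Big).
$$

Proof: Let $\mathcal E$ be the event that $|\xi_i|\le4\sigma\sqrt{\log n}$ for all $i$ and that the path is $\delta$-simple. The first condition fails with probability at most $4n^{-7}\le1/(2n)$. The second fails with probability at most $1/(2n)$, by (7.2). On $\mathcal E$ we have $0\le g\le2\bar g$, so Theorem 8.1 applies. Taking the expectation and using (7.3) gives the bound. $\square$

The cost is thus nearly linear when the ratio of the load to the roughness is bounded. For a load of bounded energy and roughness as small as the mesh size, $\sigma=h$, it is still $n^{3/2}$ up to logarithms.

## 9 Comments and Conclusions

We have shown that the contact sets of a loading process need not be paid for one at a time. For the closure of a crack, the whole history costs as much as one fast matrix–vector product, up to logarithmic factors. For the elastic cube of [3], the cost is governed by the variation of the solution itself. Apart from Lemma 7.1, the discretization enters only through (2.3) and the lemmas of Section 4.

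The results have limits. For the cube with a smooth deterministic obstacle, we have no nearly linear a priori bound on $\Lambda$. The powers of the logarithm obtained from our proofs are high, rounding errors are not analysed, and we have carried out no numerical experiments. We also leave open the extension to friction, where the solution at a given load depends on the preceding history.
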